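\documentclass[reqno,letterpaper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}

\begin{document}

\title{Random matrices with independent blocks, and the trace norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_N$ be a real symmetric $N\times N$ random matrix whose upper-triangular entries split into jointly independent blocks of size at most $d_N$. Kemp and Zimmermann showed that the empirical spectral distribution of $X_N$, minus its mean, tends weakly to $0$ in probability when $d_N=o(\log N)$ and the entries of $\sqrt N X_N$ are uniformly square integrable. We give a short, self-contained proof, which needs only $d_N=o(N)$ and a uniform bound on $\frac1N\E\Tr X_N^2$. The integral of $|x-a|$ against the spectral distribution is a norm of a sum of independent matrices, so its variance is controlled by the triangle inequality and the orthogonality of martingale differences. Brief additions to the argument give almost sure convergence for $d_N=o(N/\log N)$ under the same moment bound, and recover Polaczyk's range $d_N=o(N^2)$ for convergence in probability under uniform square integrability.
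\end{abstract}

\maketitle

\section{Introduction}

A basic feature of many large random matrices is that their spectra are nearly deterministic. If $X_N$ is a real symmetric $N\times N$ random matrix with eigenvalues $\lambda_1^N\le\cdots\le\lambda_N^N$, its {\em empirical spectral distribution (ESD)} is
\[ \mu_N=\frac1N\sum_{j=1}^N\delta_{\lambda_j^N}. \]
A limit theorem for $\mu_N$, such as Wigner's semicircle law \cite{Wi58}, has two parts. One identifies the limit of $\E\mu_N$. The other shows that the centered linear statistics
\[ \Delta_N(f)=\int f\,d\mu_N-\E\left(\int f\,d\mu_N\right) \]
tend to $0$. When the entries are correlated, the first part depends on the model; see \cite{Sh96,ROBS} for band and block matrices. The second part holds very generally, and it is our subject here.

For independent entries, Guionnet and Zeitouni \cite{GZ00} bounded $\Delta_N(f)$ using log-Sobolev inequalities and Talagrand's inequality for convex functions. Guntuboyina and Leeb \cite{GL09} treated matrices built from independent random vectors, assuming either bounded entries or that each vector has a limited effect on the spectrum. Kemp and Zimmermann \cite{KZ} allowed arbitrary dependence inside arbitrarily placed blocks of $o(\log N)$ entries. Their proof truncates the entries, adds Gaussian noise, and establishes a quantitative log-Sobolev inequality for the smoothed blocks.

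The closest work to ours, and the simplest earlier proof we know, is due to Polaczyk \cite{Po19}, who reached blocks of size $o(N^2)$ under a Lindeberg-type condition. His proof combines truncation, a block version of Talagrand's inequality, the Hoffman--Wielandt inequality, Klein's lemma, and piecewise linear approximation of the test function. We show that, of these five ingredients, only the last is needed for the Kemp--Zimmermann theorem. We prove that theorem in the following stronger form.

\begin{theorem}\label{t.main}
For each $N$, let $X_N$ be a real symmetric $N\times N$ random matrix. Suppose the following.
\begin{itemize}
\item[(1)] There is a constant $m>0$ with $\frac1N\sum_{i,j}\E[X_N]_{ij}^2\le m$ for all $N$.
\item[(2)] The set $\{(i,j)\colon 1\le i\le j\le N\}$ has a partition $\Pi_N$ into blocks of at most $d_N$ elements, such that the random vectors $([X_N]_{ij})_{(i,j)\in P}$, $P\in\Pi_N$, are jointly independent.
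\end{itemize}
If $d_N=o(N)$, then for every continuous $f\colon\R\to\R$ with $f(x)=o(x^2)$ as $|x|\to\infty$,
\[ \E|\Delta_N(f)|\to0. \]
In particular, $\Delta_N(f)\to0$ in probability for every bounded continuous $f$ and every Lipschitz $f$.
\end{theorem}

The main theorem of Kemp and Zimmermann \cite[Theorem 1.1]{KZ} assumes (2) with $d_N=o(\log N)$, together with
\begin{itemize}
\item[(1$'$)] the variables $N[X_N]_{ij}^2$, over all $N,i,j$, are uniformly integrable.
\end{itemize}
A uniformly integrable family is bounded in $L^1$, so (1$'$) implies (1), and Theorem \ref{t.main} contains their result. (Their log-Sobolev inequality is a separate theorem, which we neither use nor reprove.)

Theorem \ref{t.main} is proved from first principles in Section \ref{s.main}. The proof rests on the identity
\begin{equation}\label{e.key}
\int|x-a|\,d\mu_N(x)=\frac1N\tn{X_N-aI},\qquad a\in\R,
\end{equation}
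where the {\em trace norm} $\tn{A}$ of a symmetric matrix is the sum of the absolute values of its eigenvalues. By (2), $X_N$ is a sum of independent sparse matrices. The variance of any norm of such a sum is at most the sum of the mean squared norms of the terms, by a classical argument of Yurinskii \cite{Yu74} and de Acosta \cite{dA81}. The reduction of general test functions to piecewise linear ones follows \cite{GZ00}, as in \cite{Po19}. These tools are all standard. Our contribution is to join them through \eqref{e.key}, so that the entries need not be truncated or smoothed and no individual eigenvalues need be compared.

The same approach gives two refinements. They are proved in Section \ref{s.more} and play no role in the proof of Theorem \ref{t.main}.

\begin{theorem}\label{t.more}
Assume conditions {\rm(1)} and {\rm(2)} of Theorem \ref{t.main}.
\begin{itemize}
\item[(a)] If {\rm(1$'$)} holds and $d_N=o(N^2)$, then the conclusion of Theorem \ref{t.main} holds.
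\item[(b)] If $d_N=o(N/\log N)$ and the $X_N$ are defined on one probability space, then $\Delta_N(f)\to0$ almost surely for each bounded continuous $f$.
\end{itemize}
\end{theorem}

Part (a) is known: it is the real, uniformly integrable case of \cite[Theorem 2.5 and Proposition 2.8]{Po19}. Part (b) supplies the almost sure convergence anticipated in Remark 1.3(2) of the 2014 version of \cite{KZ}. The journal version obtains it for bounded entries and blocks of size $o(\log N)$, and for Gaussian entries and blocks of size $o(N^2/\log N)$.

\begin{remark}
\begin{itemize}
\item[(i)] Under (1) alone, neither $o(N)$ in Theorem \ref{t.main} nor $o(N/\log N)$ in Theorem \ref{t.more}(b) can be replaced by the corresponding $O(\cdot)$. Let $X_N$ be diagonal, cut the diagonal into $q$ nearly equal pieces, and fill each piece with $0$'s or with $1$'s according to its own fair coin. Then $\E\mu_N=\frac12(\delta_0+\delta_1)$, while $\mu_N=\delta_1$ with probability $2^{-q}$. For $q=1$, convergence in probability fails. For $q=\lceil\log N\rceil$ and independent $X_N$, the Borel--Cantelli lemma shows that $\mu_N=\delta_1$ infinitely often.
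\item[(ii)] The 2014 statement in \cite{KZ} phrases (2) in terms of pairs of entries. Joint independence of the blocks is what its proof uses, and is how \cite{Po19} states it. Pairwise independence would not suffice. Let all the diagonal entries of $\sqrt NX_N$ be $1$. According to one fair coin, let the entries above the diagonal be either independent uniform signs, or the products $\xi_i\xi_j$ of independent uniform signs $\xi_1,\dots,\xi_N$. The upper-triangular entries are pairwise independent, but $\mu_N$ tends to the semicircle law in the first case and to $\delta_0$ in the second, where $X_N$ has rank one.
\end{itemize}
\end{remark}

\section{Symmetric Random Matrices with Independent Blocks}\label{s.main}

\subsection{Yurinskii's Approach to Norms of Random Sums}

We need two standard facts, and we include their proofs. The first is a form of the Efron--Stein inequality \cite{ES81,St86}. Applied to a norm, its proof is Yurinskii's martingale argument.

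\begin{lemma}\label{l.ES}
Let $A_1,\dots,A_r$ be independent random vectors, and let $Z$ be a square integrable function of them. For each $k$, let $Z_k$ be a square integrable function of $(A_j)_{j\ne k}$. Then
\[ \Var Z\le\sum_{k=1}^r\E(Z-Z_k)^2. \]
\end{lemma}

\begin{proof}
Write $\E_k$ for conditional expectation given $A_1,\dots,A_k$, with $\E_0=\E$. Then $Z-\E Z$ is the sum of the orthogonal martingale differences $D_k=(\E_k-\E_{k-1})Z$. Independence gives $\E_kZ_k=\E_{k-1}Z_k$, so
\begin{equation}\label{e.Dk}
D_k=(\E_k-\E_{k-1})(Z-Z_k).
\end{equation}
Since $\E_k-\E_{k-1}$ is an orthogonal projection in $L^2$, we get $\E D_k^2\le\E(Z-Z_k)^2$. Now sum over $k$.
\end{proof}

\begin{lemma}\label{l.norm}
For every real symmetric matrix $A$,
\begin{equation}\label{e.dual}
\tn{A}=\max_{U\text{ orthogonal}}\Tr(UA).
\end{equation}
Consequently $\tn{\cdot}$ satisfies the triangle inequality, and $\tn{A}\le\sum_{i,j}|A_{ij}|$.
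\end{lemma}

\begin{proof}
Take an orthonormal basis with $Av_j=\lambda_jv_j$. Then $\Tr(UA)=\sum_j\lambda_j\langle Uv_j,v_j\rangle\le\sum_j|\lambda_j|$, with equality when $Uv_j=\pm v_j$ with the appropriate signs. The consequences hold because a maximum of linear functions is subadditive, and because $|U_{ij}|\le1$.
\end{proof}

\subsection{The Proof of Theorem \ref{t.main}}

We first treat the test functions $\phi_a(x)=|x-a|$.

\begin{lemma}\label{l.var}
Under {\rm(1)} and {\rm(2)}, $\E\,\Delta_N(\phi_a)^2\le 2md_N/N$ for every $a\in\R$.
\end{lemma}

\begin{proof}
Write $\Pi_N=\{P_1,\dots,P_r\}$. Let $A_k$ be the matrix that agrees with $X_N$ at the positions in $P_k$ and their transposes, and is $0$ elsewhere. The $A_k$ are independent and symmetric, their sum is $X_N$, and each has at most $2d_N$ nonzero entries. By Lemma \ref{l.norm} and the Cauchy--Schwarz inequality, $\tn{A_k}^2\le2d_N\sum_{i,j}[A_k]_{ij}^2$. Hence
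\begin{equation}\label{e.sum}
\sum_k\E\tn{A_k}^2\le2d_N\sum_{i,j}\E[X_N]_{ij}^2\le2md_NN.
\end{equation}
Apply Lemma \ref{l.ES} with $Z=\tn{X_N-aI}$ and $Z_k=\tn{X_N-A_k-aI}$. The triangle inequality gives $|Z-Z_k|\le\tn{A_k}$, so $\Var Z\le 2md_NN$. Finally, $\Delta_N(\phi_a)=(Z-\E Z)/N$ by \eqref{e.key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Fix $\e>0$, and choose $M>0$ such that $|f(x)|\le\e x^2/2$ for $|x|\ge M$. Let $g$ be the piecewise linear interpolant of $f$ on a grid $-M=a_0<\cdots<a_n=M$, extended by the constants $f(\pm M)$ on the two sides. Take the grid fine enough that $|f-g|\le\e$ on $[-M,M]$. Outside this interval, $|f(x)-g(x)|\le\e x^2/2+\e M^2/2\le\e x^2$. Thus $|f(x)-g(x)|\le\e(1+x^2)$ everywhere. Since $\E\int x^2\,d\mu_N=\frac1N\E\Tr X_N^2\le m$, it follows that
\[ \E|\Delta_N(f-g)|\le2\e(1+m)\qquad\text{for all }N. \]
Let $s_j$ be the slope of $g$ on $[a_{j-1},a_j]$. Comparing slopes shows that
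\begin{equation}\label{e.ramps}
g=\text{constant}+\frac12\sum_{j=1}^ns_j\,(\phi_{a_{j-1}}-\phi_{a_j}).
\end{equation}
As $d_N=o(N)$, Lemma \ref{l.var} gives $\E|\Delta_N(g)|\to0$. Therefore $\limsup_N\E|\Delta_N(f)|\le2\e(1+m)$, and $\e$ was arbitrary.
\end{proof}

\section{Larger Blocks and Almost Sure Convergence}\label{s.more}

We keep the notation of Section \ref{s.main}.

\subsection{The Proof of Theorem \ref{t.more}(a)}

In Lemma \ref{l.norm} we used only $|U_{ij}|\le1$. We now use $\sum_{i,j}U_{ij}^2=N$, following the usual way of applying the Efron--Stein inequality to convex functions of bounded variables \cite[Chapter 3]{BLM13}. The approximation step above needs only (1) and the convergence $\E\,\Delta_N(\phi_a)^2\to0$ for each $a$, so it suffices to prove the latter.

Fix $R>0$. Obtain $\widehat X_N$ and $\widehat A_k$ from $X_N$ and $A_k$ by setting to $0$ all entries of modulus greater than $R/\sqrt N$. Let $Q_k$ consist of the positions in $P_k$ and their transposes. Let $K_k$ be the compact set of symmetric matrices supported on $Q_k$ with entries of modulus at most $R/\sqrt N$. Put
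\[ Z=\tn{\widehat X_N-aI},\qquad Z_k=\min_{B\in K_k}\tn{\widehat X_N-\widehat A_k+B-aI}. \]
Then $Z_k$ is a function of $(A_j)_{j\ne k}$, and $Z_k\le Z$ because $\widehat A_k\in K_k$. For a fixed outcome, let $B_k$ attain the minimum, and let $U$ attain the maximum in \eqref{e.dual} for $\widehat X_N-aI$. Using this one $U$ to bound every $Z_k$ from below, we find
\[ 0\le Z-Z_k\le\Tr\big(U(\widehat A_k-B_k)\big)\le\frac{2R}{\sqrt N}\sum_{(i,j)\in Q_k}|U_{ij}|. \]
The sets $Q_k$ are disjoint and have size at most $2d_N$, so
\[ \sum_k(Z-Z_k)^2\le\frac{8R^2d_N}{N}\sum_{i,j}U_{ij}^2=8R^2d_N. \]
Lemma \ref{l.ES} gives $\Var Z\le8R^2d_N$. Next, by \eqref{e.key}, the triangle inequality and Cauchy--Schwarz,
\[ \E\left(\int\phi_a\,d\mu_N-\frac ZN\right)^2\le\frac{\E\tn{X_N-\widehat X_N}^2}{N^2}\le\frac1N\E\Tr\big[(X_N-\widehat X_N)^2\big]\le\tau(R), \]
where $\tau(R)=\sup_{N,i,j}\E\big(N[X_N]_{ij}^2\mathbf 1_{\{N[X_N]_{ij}^2>R^2\}}\big)$. Hence
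\[ \E\,\Delta_N(\phi_a)^2\le\frac{16R^2d_N}{N^2}+2\tau(R). \]
Let $N\to\infty$ and then $R\to\infty$. By (1$'$), $\tau(R)\to0$, which completes the proof. \qed

\subsection{The Proof of Theorem \ref{t.more}(b)}

Here we quote one further fact, the rank inequality \cite[Theorem A.43]{BS10}: for symmetric matrices $A$ and $B$, the numbers of their eigenvalues in any half-line $(-\infty,x]$ differ by at most $\operatorname{rank}(A-B)$. As in \cite{GL09}, it bounds the martingale differences. The trace norm bounds their conditional variances, and we then run the standard proof of Bernstein's inequality for martingales (cf.\ \cite{Fr75}).

Fix $a<b$, and let
\[ \psi(\lambda)=\phi_a(\lambda)-\phi_b(\lambda)=(b-a)-2\int_a^b\mathbf 1_{\{\lambda\le x\}}\,dx. \]
Put $Z=\Tr\psi(X_N)$ and $Z_k=\Tr\psi(X_N-A_k)$. The first expression for $\psi$ gives $|Z-Z_k|\le2\tn{A_k}$. The second gives $|Z-Z_k|\le4(b-a)d_N$, since $A_k$ has rank at most $2d_N$. By \eqref{e.Dk} and independence,
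\[ |D_k|\le8(b-a)d_N,\qquad \E_{k-1}D_k^2\le\E_{k-1}(Z-Z_k)^2\le4\E\tn{A_k}^2. \]
Suppose $8(b-a)d_N|s|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E_{k-1}e^{sD_k}\le\exp(4s^2\E\tn{A_k}^2)$. Iterating and using \eqref{e.sum} yields
\[ \E e^{s(Z-\E Z)}\le\exp(8ms^2d_NN). \]
Given $\e>0$, take $s=\pm\theta/d_N$ with $\theta=\min\{\frac1{8(b-a)},\frac{\e}{16m}\}$. Markov's inequality gives
\[ \mathbb P\big(|\Delta_N(\psi)|\ge\e\big)\le2\exp\left(-\frac{\theta\e N}{2d_N}\right), \]
which is summable because $d_N=o(N/\log N)$. By the Borel--Cantelli lemma, $\Delta_N(\psi)\to0$ almost surely. The same then holds for every function of the form \eqref{e.ramps}.

Now let $f$ be bounded and continuous, and let $\e,M>0$. As before, take an interpolant $g$ of the form \eqref{e.ramps} with $|f-g|\le\e$ on $[-M,M]$ and $|g|\le\|f\|_\infty$. Let $h$ be $0$ on $[-M/2,M/2]$, $1$ outside $(-M,M)$, and linear in between. It also has the form \eqref{e.ramps}. We have $|f-g|\le\e+2\|f\|_\infty h$, and $\E\int h\,d\mu_N\le4m/M^2$ because $h(x)\le4x^2/M^2$. Therefore
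\[ |\Delta_N(f)|\le|\Delta_N(g)|+2\|f\|_\infty|\Delta_N(h)|+2\e+\frac{16m\|f\|_\infty}{M^2}. \]
The first two terms tend to $0$ almost surely. Letting $\e\to0$ and $M\to\infty$ along sequences completes the proof. \qed

\end{document}
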